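# Exact minimax risk and adaptive estimation in varying coefficient models with ergodic errors of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-varying coefficient model at equally spaced times when the errors form an arbitrary stationary ergodic sequence with finite variance. The predictors are independent of the errors, bounded, stationary and geometrically absolutely regular, with nonsingular spectral density. We determine the exact asymptotic minimax risk for each slope function over Sobolev ellipsoids, the other coefficient functions being assumed to have one derivative. It is Pinsker's bound, with a noise level given by the two-sided score of the error process. If the errors have a moment of order greater than two, a single estimator attains the bound for every fixed pair of error and predictor laws, without knowing either law or the smoothness. The errors need no mixing rate, density or time series model. The corresponding efficiency theorem for ordinary linear regression is also proved.

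*MSC:* 62G08, 62G20, 62M10

*Keywords:* Time-varying coefficient model; Adaptive estimation; Ergodic errors; Fisher information; Pinsker bound; Spline smoothing

## 1. Introduction

The varying coefficient models of Hastie and Tibshirani (1993) keep the linear form of multiple regression but let its coefficients drift. When the drift is in time and there is one observation per time point, the data follow

$$Y_i=\alpha(t_i)+X_i\beta(t_i)+\varepsilon_i,\qquad i=1,2,\ldots,n. \tag{1.1}$$

Here $X_i\in\mathbb R^{1\times p}$ holds the random predictors, $\beta=(\beta_1,\ldots,\beta_p)^T$ holds the slope functions, and $\alpha$ is the intercept.

Smoothing splines for this model were proposed by Hoover et al. (1998). Eggermont, Eubank and LaRiccia (2010) proved that they converge at the rate $n^{-2m/(2m+1)}$ for coefficients with $m$ derivatives, given independent predictors, uncorrelated errors and suitable nonrandom smoothing parameters. They left the data-driven choice of those parameters open. In discussing correlated data, they also pointed to the difficulty of working with an estimated covariance structure. Both issues belong to one question. How accurately can $\beta_j$ be estimated, and how much is lost when neither its smoothness nor the law of the errors is known?

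We answer this question for a single long series whose errors are stationary and ergodic with finite variance. The predictors are assumed to be bounded, stationary, rapidly mixing, spectrally nonsingular and independent of the errors. Let $\ell_i$ be the location score of $\varepsilon_i$ given all the other errors, past and future. The information in one observation turns out to be

$$\mathcal J=\sum_{r\in\mathbb Z}\mathbb E[\ell_0\ell_r]\,\operatorname{Cov}(X_0,X_r). \tag{1.2}$$

When the other coefficients are only known to have one derivative, the minimax risk for $\beta_j$ is asymptotically that of the Gaussian white noise model with variance $(\mathcal J^{-1})_{jj}/n$. Given slightly more than two moments, ignorance of the error law and of the smoothness costs nothing, even in the constant.

The ergodic theorem comes with no rate, so the error law cannot be learned at any prescribed speed. We avoid this obstacle by conditioning on the errors. On blocks of about $\sqrt n$ observations, we choose the estimating equation that is best for the error sequence that actually occurred. Every bound that needs a rate then comes from the randomness of the predictors, and ergodicity serves only to identify a limit. The argument does not apply to the intercept, whose rate is known to deteriorate under long memory (Hall and Hart, 1990).

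For constant coefficients, two kinds of adaptation are classical. Stone (1975) and Bickel (1982) adapt to the unknown density of independent errors. Hannan (1963) adapts to an unknown spectrum and attains the generalized least squares bound; see Hidalgo and Robinson (2002) for long memory. Adaptation to an unknown innovation density is available in time series models with a specified dynamic structure (Kreiss, 1987; Steigerwald, 1992; Drost et al., 1997). Formula (1.2) contains the bounds of Bickel and Hannan as special cases. We know of no earlier efficient estimator for general ergodic errors, even with constant coefficients.

In nonparametric regression, exact constants go back to Pinsker (1980) and Nussbaum (1985), and their adaptive attainment to Efromovich and Pinsker (1984). Efromovich (1996) gives the version with Fisher information for independent data. Also for independent data, Linton and Xiao (2007) and Young et al. (2026) adapt local estimators to the error distribution. Xiao et al. (2003) gain efficiency by prewhitening linear error processes. That a random design offers protection against dependent errors was shown by Efromovich (1999) and Yang (2001). For penalty choice under dependence, see Caron Parte et al. (2026).

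Several ingredients below are borrowed. The variational definition of information follows Huber (1981). Fitting a score through integration by parts is due to Cox (1985); see also Hyvärinen (2005). Reaching efficiency through a growing set of moment conditions follows Newey (1988). Adjustment by neighbouring residuals is, in linear form, the Papadakis method (Bartlett, 1978). The use of two-sided windows on an individual sequence is in the spirit of Weissman et al. (2005).

Section 2 states the assumptions and the main results. Section 3 constructs the estimator and gives an oracle inequality for its smoothing parameters. Section 4 derives the theorems from four lemmas, which are proved in Sections 5–8.

## 2. The problem, assumptions and main results

We consider (1.1) with fixed $p$ and $t_i=(i-\tfrac12)/n$. Put $\mu=\mathbb EX_0$, $Z_i=X_i-\mu$ and $\Gamma_r=\mathbb E[Z_0^TZ_r]$. The following condition is in force throughout.

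**(X)** The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary, bounded and independent of the errors. For some $C,c>0$ and all $r\ge1$, the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge r}$ is within $Ce^{-cr}$ of the product of their laws in total variation. The matrix $f_X(\theta)=\sum_r\Gamma_re^{\mathrm ir\theta}$ is nonsingular for all $\theta$.

Bounded i.i.d. predictors with nonsingular covariance satisfy (X). Under (X), $\|\Gamma_r\|$ decays geometrically and $f_X\succeq\rho\,\mathrm{Id}$ for some $\rho>0$. Integrating $f_X$ against a spectral measure shows that every real stationary square integrable sequence $(y_i)$ satisfies

$$\sum_r\mathbb E[y_0y_r]\,\Gamma_r\succeq\rho\,\mathbb E[y_0^2]\,\mathrm{Id}. \tag{2.1}$$

The main assumption on the errors is the following.

**(E)** The sequence $\varepsilon=(\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, with mean zero and variance $\sigma^2\in(0,\infty)$.

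A *test function* is a $C^1$ function $\psi$ of finitely many coordinates of $x\in\mathbb R^{\mathbb Z}$ that is bounded together with its partial derivatives $\partial_r\psi$. Let $I$ be the smallest constant such that

$$(\mathbb E[\partial_0\psi(\varepsilon)])^2\le I\,\mathbb E[\psi(\varepsilon)^2]\quad\text{for all test functions }\psi, \tag{2.2}$$

with $I=\infty$ if there is none.

Test functions are dense in $L^2$ of the law of $\varepsilon$. So if $I<\infty$, the Riesz representation theorem gives a unique square integrable function $\ell_0$ of $\varepsilon$ whose shifts $\ell_r$ satisfy

$$\mathbb E[\partial_r\psi(\varepsilon)]=\mathbb E[\psi(\varepsilon)\ell_r]. \tag{2.3}$$

Taking $\psi=1$, and then $\psi=a\tanh(x_i/a)$ with $a\to\infty$, gives

$$\mathbb E\ell_r=0,\qquad \mathbb E[\varepsilon_i\ell_r]=1\{i=r\}. \tag{2.4}$$

In particular $\ell_0\ne0$, so $\mathcal J=\sum_r\mathbb E[\ell_0\ell_r]\Gamma_r$ is positive definite by (2.1). Define

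$$\kappa_j=(\mathcal J^{-1})_{jj}\ \text{ if }I<\infty,\qquad \kappa_j=0\ \text{ if }I=\infty. \tag{2.5}$$

If the predictors are i.i.d., then $\mathcal J=I\,\Gamma_0$. The same formula holds for i.i.d. errors, and $I$ is then the usual Fisher information for location. For Gaussian errors with spectral density $f_\varepsilon$, normalized like $f_X$ and with integrable reciprocal, one gets $\mathcal J=(2\pi)^{-1}\int f_X/f_\varepsilon$.

We now describe the function classes. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and fix a spline order $m\ge1$. The operator $(-1)^m d^{2m}/dt^{2m}$ with natural boundary conditions has an orthonormal basis of eigenfunctions $\phi_1=1,\phi_2,\ldots$, with nondecreasing eigenvalues $\omega_l^{2m}$. It is classical (see Naimark, 1967) that

$$\frac{\omega_l}{\pi l}\to1,\qquad \|f^{(m)}\|^2=\sum_l\omega_l^{2m}\langle f,\phi_l\rangle^2\quad\text{for }f\in W^{m,2}(0,1). \tag{2.6}$$

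Let $\mathcal B$ consist of all $(\alpha,\beta)$ whose components have $W^{1,2}$ norm at most $B$. For $B,R>0$, put

$$\mathcal F_j(s,R)=\Big\{(\alpha,\beta)\in\mathcal B:\ \sum_l\omega_l^{2s}\langle\beta_j,\phi_l\rangle^2\le R^2\Big\}.$$

For $s=m$ the constraint is $\|\beta_j^{(m)}\|\le R$. For $s=2m$ it is $\|\beta_j^{(2m)}\|\le R$ together with the natural boundary conditions. These are the two smoothness conditions of Eggermont et al. (2010). Pinsker's constant is

$$P(s,R)=\{(2s+1)R^2\}^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)}\Big\}^{2s/(2s+1)}.$$

**Theorem 1** (Exact risk and adaptation). *Assume (X) and (E). Let $s>1$, or let $s=m=1$ with $B$ large enough in terms of $R$ and the laws of the errors and predictors.*

*(a) With the infimum over all estimators, including those that use both laws,*

$$\lim_{n\to\infty}n^{2s/(2s+1)}\inf_{\widehat f}\sup_{\mathcal F_j(s,R)}\mathbb E\|\widehat f-\beta_j\|^2=P(s,R)\,\kappa_j^{2s/(2s+1)}.$$

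*(b) The estimator $\widehat\beta_j$ of Section 3 depends only on the data and on $m$. If also $\mathbb E|\varepsilon_0|^q<\infty$ for some $q>2$, then*

$$\lim_{n\to\infty}n^{2s/(2s+1)}\sup_{\mathcal F_j(s,R)}\mathbb E\|\widehat\beta_j-\beta_j\|^2=P(s,R)\,\kappa_j^{2s/(2s+1)}.$$

The limits hold for each fixed pair of laws. We do not claim uniformity over ergodic laws.

**Theorem 2** (Constant coefficients). *Assume (X) and (E), and let $(\alpha,\beta)$ be constant in time, ranging over a nonempty bounded open set $\mathcal O\subset\mathbb R^{p+1}$. Let $U$ be the statistic (3.3), computed from the whole sample as one block. Then*

$$\lim_{n\to\infty}n\sup_{\mathcal O}\mathbb E(U-\beta_j)^2=\lim_{n\to\infty}n\inf_T\sup_{\mathcal O}\mathbb E(T-\beta_j)^2=\kappa_j,$$

*where $T$ ranges over all estimators, including those that use both laws.*

Even uncorrelated errors leave room for improvement over least squares splines. Call an estimator *linear* if it is linear in the responses for given predictors.

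**Corollary 1** (White noise). *Assume (X) and (E), let the errors be uncorrelated, and let $s>1$. Unless the errors are i.i.d. Gaussian, the normalized maximum risk of every sequence of linear estimators has a lower limit strictly greater than the limit in Theorem 1(a).*

## 3. The setting

Fix $j$, and let $\iota\in\mathbb R^p$ be the $j$-th unit vector. We estimate $\beta_j$ on short blocks and then smooth the block estimates. The tuning sequences are chosen to simplify the proofs, and all sample sizes are taken large enough for the definitions to make sense.

### One block

Consider $b$ consecutive observations, numbered $1,\ldots,b$. Write av, or a bar, for the average over $i$, and put $N=\lfloor\log b\rfloor$. A primed sum runs over those $i$ for which both $i$ and $i+r$ lie in the block.

Let $\psi_1(x)=x_0$. Let $\psi_2,\psi_3,\ldots$ enumerate the functions $\cos(\sum a_rx_r)$ and $\sin(\sum a_rx_r)$, where $(a_r)$ is a finitely supported rational sequence. The *dictionary* consists of $\psi_1$ and those $\psi_l$, $l\le N$, for which $\sum|a_r|\le N$ and $a_r=0$ when $|r|>N$. Every $\psi_l$ belongs to it eventually.

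For $e\in\mathbb R^b$, define

$$\tau(e)=\{1+\operatorname{av}(e_i-\bar e)^2\}^{1/2},\qquad z_i=(e_i-\bar e)/\tau(e).$$

Set $z_i=0$ outside the block, and let $z_{[i]}=(z_{i+r})_{r\in\mathbb Z}$. For $\psi_l$ in the dictionary, put $F_{li}=\psi_l(z_{[i]})-\operatorname{av}\psi_l(z_{[i]})$, so that $\operatorname{av}F_{li}^2\le1$. Then define

$$G_l=\operatorname{av}X_i^TF_{li},\qquad D_l=\sum_{|r|\le N}\Gamma_r\operatorname{av}\partial_r\psi_l(z_{[i]}),\qquad \Omega_{ll'}=\sum_r\Gamma_r\,\frac1b{\sum_i}'F_{li}F_{l',i+r}. \tag{3.1}$$

Stack these into a vector $G$, a matrix $D$ with $p$ columns, and a square matrix $\Omega$. For nonrandom $e$, the vector $G$ has mean zero and covariance $\Omega/b$. With $\Omega_N=\Omega+N^{-1}\mathrm{Id}$, let

$$c=\Omega_N^{-1}D(D^T\Omega_N^{-1}D)^{-1}\iota,\qquad v(e)=\tau(e)^2c^T\Omega c. \tag{3.2}$$

Since $D_1=\Gamma_0$, the matrix $D$ has full column rank. The vector $c$ minimizes $c^T\Omega_Nc$ subject to $c^TD=\iota^T$.

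For the empirical version, put

$$\widehat\Gamma_r=\frac1b{\sum_i}'(X_i-\bar X)^T(X_{i+r}-\bar X)\quad\text{for }|r|\le N^2,$$

and $\widehat\Gamma_r=0$ otherwise. Let $\widetilde\beta=\widehat\Gamma_0^{-1}\operatorname{av}(X_i-\bar X)^TY_i$ be the least squares estimator, and let $\widehat e_i=Y_i-X_i\widetilde\beta$. A hat on any quantity above means that it is computed from $\widehat e$ and $\widehat\Gamma_r$. The block estimator is

$$U=\widetilde\beta_j+\widehat\tau\,\widehat c^{\,T}\widehat G. \tag{3.3}$$

If a required inverse does not exist, or if $|U|>b\,\tau(Y)$, we reset $U=\widehat v=0$ and $\widehat\tau=1$.

### Smoothing the blocks

Let $K=\lfloor\sqrt n\rfloor$ and $b=K-\lceil(\log n)^2\rceil$, so that $Kb/n\to1$. Each interval $V_k=((k-1)/K,k/K]$ contains at least $K$ time points. Its first $b$ points form block $k$, which yields $U_k$, $\widehat v_k$ and $\widehat\tau_k$. Define

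$$\mathcal U=\sum_kU_k1_{V_k},\qquad \chi_k=K^{1/2}1_{V_k}.$$

The $\chi_k$ are orthonormal. Put $M=\exp\{(\log n)^{1/2}\}$ and $L=\exp\{(\log n)^{1/4}\}$.

A *filter* is an operator $S$ with $S\phi_l=\lambda_l\phi_l$ and $0\le\lambda_l\le1$, for which

$$d(S)=M^2+\sup_t\sum_l\lambda_l\phi_l(t)^2$$

is finite. Filters commute, and $\operatorname{tr}S^2\le d(S)$. We use the spline filters $S_h$ and the Pinsker filters $S_{h,s}$, with weights

$$\lambda_l=\{1+(h\omega_l)^{2m}\}^{-1}\qquad\text{and}\qquad\lambda_l=\{1-(h\omega_l)^s\}_+ ,$$

respectively. Thus $S_h\mathcal U$ minimizes $\|\mathcal U-g\|^2+h^{2m}\|g^{(m)}\|^2$ over $g$.

Inequality (3.14) of Eggermont et al. (2010) gives, for $0<h\le1$,

$$h^{1/2}\|g\|_\infty+h\|g'\|\le C\{\|g\|^2+h^{2m}\|g^{(m)}\|^2\}^{1/2}. \tag{3.4}$$

The reproducing kernel for the norm on the right has diagonal $\sum_l\phi_l(t)^2/\{1+(h\omega_l)^{2m}\}$, which is therefore at most $C/h$. The Pinsker weights are at most twice the spline weights. Hence

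$$\max\{d(S_h),\,d(S_{h,s})\}\le M^2+C/h. \tag{3.5}$$

Given a finite family $\mathcal S$ of filters, let $\widehat S$ minimize

$$\|\mathcal U-S\mathcal U\|^2+\frac2{Kb}\sum_k\widehat v_k\langle\chi_k,S\chi_k\rangle+L(\widehat Q\widehat H)^{1/2}\frac{d(S)}n \tag{3.6}$$

over $\mathcal S$, where

$$\widehat Q=\frac1K\sum_k\widehat\tau_k^2,\qquad \widehat H=\frac1K\sum_k\widehat\tau_k^2\min(1,\widehat\tau_k^2/M). \tag{3.7}$$

The first two terms of (3.6) form the criterion of Mallows (1973). The third guards against a few very noisy blocks.

The estimator in Theorem 1 is $\widehat\beta_j=\widehat S\mathcal U$, for the family of all $S_h$ and $S_{h,s'}$ with

$$1/h\in\{1,\ldots,n\},\qquad s'\in\{i/\lceil\log n\rceil:1\le i\le\lceil\log n\rceil^2\}.$$

The next theorem also covers the error assumption of Eggermont et al. (2010), which does not require stationarity.

**(W)** The errors are uncorrelated, with mean zero and common variance $\sigma^2$.

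**Theorem 3** (Oracle inequality). *Assume (X). Assume either (E), with $\kappa=\kappa_j$, or (W), with $\kappa=\sigma^2(\Gamma_0^{-1})_{jj}$. There is a sequence $\gamma_n\to0$ such that the following hold for all large $n$ and all $(\alpha,\beta)\in\mathcal B$, where*

$$\mathcal R(S)=(1+\gamma_n)\|S\beta_j-\beta_j\|^2+\frac{\kappa\operatorname{tr}S^2+\gamma_nd(S)}n.$$

*(a) Every nonrandom filter satisfies $\mathbb E\|S\mathcal U-\beta_j\|^2\le\mathcal R(S)$.*

*(b) Suppose that $\sup_i\mathbb E|\varepsilon_i|^q<\infty$ for some $q>2$. Then every nonrandom family $\mathcal S$ of at most $n^2$ filters satisfies*

$$\mathbb E\|\widehat S\mathcal U-\beta_j\|^2\le\min_{S\in\mathcal S}\mathcal R(S).$$

For example, let $\mathcal S$ consist of the spline filters on the above grid, and let $\kappa>0$. Since $\operatorname{tr}S_h^2\ge c/h$, part (b) and (3.5) bound the risk by

$$(1+o(1))\min_h\Big\{\|S_h\beta_j-\beta_j\|^2+\frac\kappa n\operatorname{tr}S_h^2\Big\}+n^{-1+o(1)}.$$

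So each slope receives its own data-driven smoothing parameter. Up to the stated terms, it does as well as the best grid value in the white noise model with variance $\kappa/n$. This statement concerns splines fitted to the block estimates, not splines fitted directly to the responses.

## 4. The proofs of the theorems

We write $O^*(x)$ for a quantity whose norm is at most $C(\log b)^Cx$. The constant $C$ may depend on the law of the predictors and on the bounds for the coefficient functions, but never on the realized errors.

The first lemma treats the errors as a fixed sequence.

**Lemma 1.** *Let $Y_i=e_i+X_i\beta^{[i]}$, $1\le i\le b$, with nonrandom $e_i$ and $\beta^{[i]}$. Suppose that $|\beta^*|\le C_0$ and $|\beta^{[i]}-\beta^*|\le\eta\le C_0b^{-1/2}$, and write $\tau=\tau(e)$. There is a function $\zeta$ of $X_1,\ldots,X_b$ with*

$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le v(e),\qquad\zeta=O^*(\tau)\text{ surely},$$

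*such that, with probability at least $1-Cb^{-7}$,*

$$U=\beta_j^*+b^{-1/2}\zeta+O^*(\tau/b+\eta),\qquad \widehat\tau=\tau+O^*(\tau b^{-1/2}),\qquad \widehat v=\mathbb E\zeta^2+O^*(\tau^2b^{-1/2}).$$

*Moreover, $|U|\le Cb\tau$ always.*

**Lemma 2.** *Under the assumptions of Theorem 3, let $e_i=\varepsilon_i+a_i$ on a block of length $b$, where the $a_i$ are nonrandom and $\max|a_i-a_{i'}|\le C_0b^{-1/2}$. Then $\mathbb Ev(e)\le\kappa+o(1)$ as $b\to\infty$, uniformly in $(a_i)$ and in the position of the block.*

We apply these lemmas with $e_i=\alpha(t_i)+\varepsilon_i$, conditionally on the errors. Write $f=\beta_j$. Let $\tau_k$ be $\tau(e)$ for block $k$, and define $Q$ and $H$ as in (3.7) without hats. Since $\tau_k\ge1$,

$$1\le Q,\qquad Q/M\le H\le Q,\qquad \mathbb EQ\le C. \tag{4.1}$$

By Lemma 1, every loss $\|S\mathcal U-f\|^2$ is at most $CnQ$.

The blocks are at least $(\log n)^2$ apart. Applying (X) repeatedly shows that the joint law of their predictors is within $CKe^{-c(\log n)^2}$ of the product law. Replacing it by the product law changes the risks by $o(1/n)$. For the upper bounds, *we therefore take the predictors of different blocks to be independent.*

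In block $k$, use $\beta^*=\beta(k/K)$ and $\eta_k=K^{-1/2}\|\beta'\|_{L^2(V_k)}$. Then $K^{-1}\sum\eta_k^2=O(1/n)$, and Lemma 1 gives

$$\mathcal U=f+\xi+\mathrm{rem},\qquad \xi=(Kb)^{-1/2}\sum_k\zeta_k\chi_k,\qquad\|\mathrm{rem}\|^2=O^*(Q/n). \tag{4.2}$$

The last bound holds with conditional probability $1-O(n^{-3})$, and $\|\mathrm{rem}\|^2\le CnQ$ always. Given the errors, the $\zeta_k$ are independent and centred. Put

$$W=\mathcal U-f,\qquad f_S=f-Sf,\qquad\Theta=(QH)^{1/2},$$

$$\Delta(S)=\langle W,SW\rangle-\frac1{Kb}\sum_k\widehat v_k\langle\chi_k,S\chi_k\rangle.$$

**Lemma 3.** *Let $\mathcal S$ contain at most $n^2$ filters. There is a nonrandom $\Lambda=O^*(1)$ such that, with conditional probability $1-O(n^{-3})$, all $S,T\in\mathcal S$ satisfy*

$$2|\langle W,Sf_T\rangle|\le\frac{\|f_T\|^2}{\log n}+\Lambda\Theta\frac{d(S)}n,\qquad 2|\Delta(S)|\le\Lambda\Theta\frac{d(S)}n.$$

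For the lower bounds, assume (E) and $I<\infty$. Let $a=\mathcal J^{-1}\iota/\kappa_j$, so that $a_j=1$. For a finite index set $\mathcal I$, consider the submodel

$$\beta=a\,g,\qquad\alpha=-(\mu a)\,g,\qquad g=\sum_{l\in\mathcal I}\theta_l\phi_l. \tag{4.3}$$

In it, $\beta_j=g$ and $Y_i=(Z_ia)g(t_i)+\varepsilon_i$.

**Lemma 4.** *Let $h\to0$ and $nh\to\infty$, and suppose that $h\omega_l<1$ for $l\in\mathcal I$. Give the $\theta_l$ independent priors with compactly supported $C^1$ densities and finite Fisher informations $J_l$. Then, uniformly over $l\in\mathcal I$ and all estimators $T$,*

$$\mathbb E(T-\theta_l)^2\ge\{(1+o(1))\,n/\kappa_j+J_l\}^{-1}.$$

**Proof of Theorem 3.** (a) By Lemma 2 and Bessel's inequality,

$$\mathbb E\|S\xi-f_S\|^2=\|f_S\|^2+\frac1{Kb}\sum_k\mathbb E\zeta_k^2\,\|S\chi_k\|^2\le\|f_S\|^2+\frac{\kappa+o(1)}n\operatorname{tr}S^2.$$

Also, $\mathbb E\|\mathrm{rem}\|^2=O^*(1/n)$. Now use

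$$\|x+y\|^2\le(1+1/\log n)\|x\|^2+(1+\log n)\|y\|^2.$$

Since $d(S)\ge\max(M^2,\operatorname{tr}S^2)$ and every power of $\log n$ is $o(M^2)$, part (a) follows.

(b) Let $\mathcal L(S)=\|S\mathcal U-f\|^2=\|SW-f_S\|^2$ and $\widehat\Theta=(\widehat Q\widehat H)^{1/2}$. The criterion (3.6) equals

$$\|W\|^2+\mathcal L(S)+2\langle W,f_S\rangle-2\Delta(S)+L\widehat\Theta\,d(S)/n.$$

Work on the event where the conclusions of Lemmas 1 and 3 hold. There $\tfrac12\le\widehat\Theta/\Theta\le2$ for large $n$. For every $S\in\mathcal S$,

$$\mathcal L(S)\ge\|f_S\|^2-2\langle W,Sf_S\rangle\ge\tfrac12\|f_S\|^2-\Lambda\Theta\,d(S)/n. \tag{4.4}$$

Let $T=\widehat S$. Since filters commute, $f_S-f_T=Tf_S-Sf_T$. Comparing the criterion at $T$ and at $S$, and applying Lemma 3 and (4.4), gives

$$\Big(1-\frac2{\log n}\Big)\mathcal L(T)+(L\widehat\Theta-3\Lambda\Theta)\frac{d(T)}n\le\Big(1+\frac2{\log n}\Big)\mathcal L(S)+(L\widehat\Theta+3\Lambda\Theta)\frac{d(S)}n.$$

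For large $n$ we have $L\ge6\Lambda$, and so

$$\mathcal L(\widehat S)\le(1+5/\log n)\,\mathcal L(S)+4L\Theta\,d(S)/n. \tag{4.5}$$

Let $\nu=\min(1,q/2-1)$. Then $\mathbb EH\le M^{-\nu}\max_k\mathbb E\tau_k^{2+2\nu}\le CM^{-\nu}$ by Jensen's inequality. Consequently $L\,\mathbb E\Theta\le CLM^{-\nu/2}\to0$. The exceptional event contributes $O(n^{-2})$ to the risk. Taking expectations in (4.5) and using part (a) proves (b). □

**Proof of Theorem 1.** First let $\kappa_j>0$. Put $\epsilon^2=\kappa_j/n$ and define $h$ by

$$R^2h^{2s}=\frac{\epsilon^2}{\pi h}\int_0^1x^s(1-x^s)\,dx. \tag{4.6}$$

Then $h\asymp n^{-1/(2s+1)}$, and direct calculation gives

$$\frac{\epsilon^2}{\pi h}\int_0^1(1-x^s)\,dx=P(s,R)\,(\kappa_j/n)^{2s/(2s+1)}. \tag{4.7}$$

*Upper bounds.* Choose grid values $h'$ and $s'\ge s$ with $h'/h\to1$ and $s'\to s$, and let $S=S_{h',s'}$. Since $1-\lambda_l\le(h'\omega_l)^s$, the squared bias on $\mathcal F_j(s,R)$ is at most $R^2(h')^{2s}$. By (2.6),

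$$\operatorname{tr}S^2\sim\frac1{\pi h}\int_0^1(1-x^s)^2dx.$$

By (3.5), $d(S)=O(1/h)$. Together with (4.6), these show that $\mathcal R(S)$ is at most $1+o(1)$ times (4.7). The two parts of Theorem 3 now give the upper bounds in (a) and (b).

If $\kappa_j=0$, the same argument applies with any positive number in place of $\kappa_j$. Both limits are then zero.

*Lower bound.* Let $\kappa_j>0$ and fix $\gamma\in(0,1)$. A smooth truncation of a Gaussian density gives a compactly supported $C^1$ density with second moment less than 1 and Fisher information at most $1+\gamma$. Draw $\theta_l^0$ independently from it. In (4.3), take

$$\mathcal I=\{l:\gamma\le h\omega_l<1\},\qquad\theta_l=\epsilon\,\{(h\omega_l)^{-s}-1\}^{1/2}\theta_l^0.$$

By Lemma 4 and Bessel's inequality, for large $n$ the Bayes risk for $g$ is at least

$$\frac{\epsilon^2}{1+\gamma}\sum_{l\in\mathcal I}\{1-(h\omega_l)^s\}\sim\frac1{1+\gamma}\,\frac{\epsilon^2}{\pi h}\int_\gamma^1(1-x^s)\,dx. \tag{4.8}$$

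We check that the prior concentrates on $\mathcal F_j(s,R)$. By (4.6), the mean of $\sum\omega_l^{2s}\theta_l^2$ has upper limit less than $R^2$. This sum has $O(1/h)$ independent terms of size $O(h)$, so its variance tends to zero. Thus the ellipsoid constraint holds with probability tending to one.

Surely $\|g\|\le C_\gamma h^s$, and then $\|g'\|\le CC_\gamma h^{s-1}$ by (3.4). For $s>1$, this puts $(\alpha,\beta)$ in $\mathcal B$ for large $n$. For $s=m=1$, the ellipsoid constraint gives $\|g'\|\le R$, and it suffices that $B>R\max(|a|,|\mu a|)$.

Projecting an estimator onto the $L^2$ ball of radius $C_\gamma h^s$ does not increase its loss in the submodel, and makes that loss $O(h^{2s})$ surely. Parameters outside $\mathcal F_j(s,R)$ therefore contribute $o(h^{2s})$ to its Bayes risk. So the minimax risk is at least (4.8) minus $o(h^{2s})$. Letting $\gamma\to0$ and using (4.7) completes the proof. □

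**Proof of Theorem 2.** Apply Lemmas 1 and 2 with $b=n$ and $\eta=0$. The remainder in Lemma 1 has mean square $O^*(n^{-2})$, including the contribution of the exceptional event. Hence $n\mathbb E(U-\beta_j)^2\le\kappa_j+o(1)$, uniformly on $\mathcal O$.

For the lower bound, we may assume $I<\infty$. Subtracting $\alpha^0+X_i\beta^0$ from the responses, for some $(\alpha^0,\beta^0)\in\mathcal O$, we may also assume $0\in\mathcal O$. Apply Lemma 4 with $\mathcal I=\{1\}$ and a fixed prior of sufficiently small support. □

**Proof of Corollary 1.** The risk of a linear estimator depends on the errors only through their first two moments. It is therefore the same as under i.i.d. $N(0,\sigma^2)$ errors, for which $\ell_i=\varepsilon_i/\sigma^2$ and $\mathcal J=\Gamma_0/\sigma^2$. By Theorem 1(a), it suffices to show that $\kappa_j<\sigma^2(\Gamma_0^{-1})_{jj}$. This is clear if $I=\infty$.

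Otherwise, put $y_i=\ell_i-\varepsilon_i/\sigma^2$. By (2.4), the $y_i$ are uncorrelated with all the errors, so

$$\mathcal J=\Gamma_0/\sigma^2+\sum_r\mathbb E[y_0y_r]\Gamma_r.$$

By (2.1), the desired inequality holds unless $y_0=0$.

If $y_0=0$, apply (2.3) to sines and cosines. Every finite-dimensional characteristic function $\varphi$ of the errors then satisfies $\partial_r\varphi(u)=-\sigma^2u_r\varphi(u)$ for all $r$. So the errors are i.i.d. Gaussian. □

## 5. Linearization

We begin with a concentration bound. Let $y_i$ be a fixed entry of $Z_i$, or of $Z_i^TZ_{i+r}-\Gamma_r$ for a fixed $|r|\le N^2$. For nonrandom weights $w_i$, with probability at least $1-Cb^{-8}$,

$$\operatorname{av}w_iy_i=O^*\big(b^{-1/2}(\operatorname{av}w_i^2)^{1/2}\big). \tag{5.1}$$

To see this, cut the block into runs of length $3N^2$ and treat the odd and even runs separately. Runs of one parity involve predictors at least $2N^2$ apart. By (X), they may be replaced by independent copies at a cost of $Cbe^{-cN^2}$ in probability. The sum over one run is centred and bounded by $CN(\sum_{\rm run}w_i^2)^{1/2}$. Hoeffding's inequality gives (5.1).

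**Proof of Lemma 1.** We may take $b$ large. Let $\mathcal G$ be the event that (5.1) holds for all such $y_i$ and for the weights $1$, $F_{li}$ and $\partial_{r'}\psi_l(z_{[i]})$, $|r'|\le N$. Terms involving a predictor outside the block are omitted. There are $O^*(1)$ conditions, so $\mathbb P(\mathcal G)\ge1-Cb^{-7}$. On $\mathcal G$,

$$\bar Z=O^*(b^{-1/2}),\qquad G=O^*(b^{-1/2}),\qquad\sum_r\|\widehat\Gamma_r-\Gamma_r\|=O^*(b^{-1/2}). \tag{5.2}$$

The last bound also uses the geometric decay of $\Gamma_r$ for $|r|>N^2$. Put $\varrho=\tau/b+\eta$, and note that $\varrho\le C\tau b^{-1/2}$. Steps 1–3 take place on $\mathcal G$.

*Step 1: the residuals.* Let $u_i=e_i-\bar e$ and $\delta=\beta^*-\widetilde\beta$. Since $\operatorname{av}Z_i^Tu_i=\tau G_1$,

$$\delta=-\widehat\Gamma_0^{-1}\{\tau G_1+O(\eta)\}=O^*(\tau b^{-1/2}).$$

Uniformly in $i$, the centred residuals satisfy

$$\widehat u_i=u_i+(Z_i-\bar Z)\delta+O(\eta)=u_i+Z_i\delta+O^*(\varrho).$$

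It follows that

$$\widehat\tau^2-\tau^2=2\tau G_1^T\delta+O^*(\tau\varrho)=O^*(\tau\varrho),$$

so $\widehat\tau-\tau=O^*(\varrho)$. Now $\widehat z_i=\widehat u_i/\tau+\widehat z_i(1-\widehat\tau/\tau)$ and $\operatorname{av}\widehat z_i^2\le1$. Hence

$$\widehat z_i=z_i+Z_i\delta/\tau+\mathrm{err}_i,\qquad(\operatorname{av}\mathrm{err}_i^2)^{1/2}=O^*(\varrho/\tau). \tag{5.3}$$

*Step 2: the moment vector.* Each dictionary function depends on at most $2N+1$ coordinates, and its first and second derivatives are $O^*(1)$. Remove the terms $\mathrm{err}_i$ by the Lipschitz bound. Then apply Taylor's formula to the increments $Z_i\delta/\tau$, which are uniformly $O^*(b^{-1/2})$. This gives

$$\psi_l(\widehat z_{[i]})=\psi_l(z_{[i]})+\frac1\tau\sum_{r:\,1\le i+r\le b}\partial_r\psi_l(z_{[i]})\,Z_{i+r}\delta+\mathrm{err}_{li},$$

where $\mathrm{err}_{li}$ again has root mean square $O^*(\varrho/\tau)$.

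Multiply by $(Z_i-\bar Z)^T$ and average over $i$. In the linear term, the part containing $\bar Z$ is $O^*(1/b)$. By (5.1), replacing $Z_i^TZ_{i+r}$ by $\Gamma_r$ costs $O^*(1/b)$, and so does restoring the omitted boundary terms. Therefore

$$\widehat G=G+D\delta/\tau+O^*(\varrho/\tau). \tag{5.4}$$

In particular, $\widehat G=O^*(b^{-1/2})$.

*Step 3: the weights.* By (5.3), the root mean square of $\widehat z-z$ is $O^*(b^{-1/2})$. With (5.2) and the Cauchy–Schwarz inequality, this shows that $\widehat D-D$ and $\widehat\Omega-\Omega$ are $O^*(b^{-1/2})$.

The matrices $D$ and $\Omega$ are $O^*(1)$, while $\Omega_N\succeq N^{-1}\mathrm{Id}$ and $D^TD\succeq\Gamma_0^2$. So both inverses in (3.2) are $O^*(1)$, and their empirical versions exist. We obtain

$$c=O^*(1),\qquad\widehat c-c=O^*(b^{-1/2}),\qquad\widehat v-v(e)=O^*(\tau^2b^{-1/2}).$$

Substitute these bounds and (5.4) into (3.3). Since $c^TD=\iota^T$,

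$$U=\widetilde\beta_j+\tau c^TG+\delta_j+O^*(\varrho)=\beta_j^*+\tau c^TG+O^*(\varrho). \tag{5.5}$$

*Step 4: truncation.* Both $\tau(Y)$ and $\tau$ are at least one, and they differ by a bounded amount, so they are comparable. By (5.5), the reset after (3.3) does not occur on $\mathcal G$. The reset also ensures that $|U|\le Cb\tau$ everywhere.

The variable $\zeta^0=b^{1/2}\tau c^TG$ has mean zero and variance $v(e)$. It is $O^*(\tau)$ on $\mathcal G$ and $O^*(b^{1/2}\tau)$ everywhere. Put

$$\zeta=\zeta^01_{\mathcal G}-\mathbb E[\zeta^01_{\mathcal G}].$$

Then $\zeta=O^*(\tau)$ surely, and $\zeta-\zeta^0=O^*(\tau b^{-6})$ on $\mathcal G$. Moreover $0\le v(e)-\mathbb E\zeta^2=O^*(\tau^2b^{-6})$. All the assertions follow. □

## 6. Ergodic averages

**Proof of Lemma 2.** By the minimizing property of $c$,

$$v(e)\le\tau^2\big(\check c^{\,T}\Omega\check c+|\check c|^2/N\big)\quad\text{whenever }\check c^{\,T}D=\iota^T. \tag{6.1}$$

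First take $\check c$ with first block $\Gamma_0^{-1}\iota$ and all other blocks zero. Since $\|\Omega_{11}\|\le\sum\|\Gamma_r\|$,

$$v(e)\le C\tau^2\le C(1+\operatorname{av}\varepsilon_i^2). \tag{6.2}$$

Under (W), the centred values $u_i=e_i-\bar e$ satisfy $\mathbb E[u_iu_{i'}]=\sigma^21\{i=i'\}+O(1/b)$. Thus $\mathbb E[\tau^2\Omega_{11}]=\sigma^2\Gamma_0+O(1/b)$, and the same choice of $\check c$ proves the lemma in that case.

Now assume (E). By stationarity, we may take the block to be $\{1,\ldots,b\}$. For uniformity, it suffices to treat an arbitrary sequence of admissible arrays $(a_i)$. The right side of (6.2) is uniformly integrable, so it is enough to prove that $\limsup v(e)\le\kappa_j$ almost surely.

By the ergodic theorem, almost surely,

$$\tau\to\tau_\infty=(1+\sigma^2)^{1/2},\qquad\operatorname{av}(z_i-\varepsilon_i/\tau_\infty)^2\to0.$$

Hence, for a bounded Lipschitz function of finitely many coordinates, the average of its values at the $z_{[i]}$ converges to its expectation at $\varepsilon/\tau_\infty$.

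Let $\Phi$ be a $p\times p$ matrix of test functions. Write $\Phi_r$ for its centred value at $(\varepsilon_{r+i})_{i\in\mathbb Z}$, and put

$$\mathsf D(\Phi)=\sum_r\mathbb E[\partial_r\Phi(\varepsilon)]\,\Gamma_r,\qquad\mathsf V(\Phi)=\sum_r\mathbb E[\Phi_0\Gamma_r\Phi_r^T].$$

We claim that, whenever $\mathsf D(\Phi)$ is invertible,

$$\limsup v(e)\le\big\{\mathsf D(\Phi)^{-1}\mathsf V(\Phi)\mathsf D(\Phi)^{-T}\big\}_{jj}\quad\text{almost surely}. \tag{6.3}$$

Suppose first that $\Phi(x)=\sum_{l\ge2}A_l\psi_l(x/\tau_\infty)$ is a finite sum with matrix coefficients. For large $b$, all its terms are in the dictionary. Let $A$ be the block row formed by the $A_l$, padded with zeros. The convergence of averages just noted, with dominated convergence in $r$, gives

$$AD\to\tau_\infty\mathsf D(\Phi),\qquad A\Omega A^T\to\mathsf V(\Phi).$$

The vector $\check c^{\,T}=\iota^T(AD)^{-1}A$ is admissible in (6.1) and stays bounded. This proves (6.3) for such $\Phi$.

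For general $\Phi$, multiply $\Phi(\tau_\infty\,\cdot)$ by a dilated smooth cutoff, and extend it periodically, with period a large integer multiple of $2\pi$ in each variable. The Fejér means of the result have rational frequencies and converge uniformly together with their first derivatives. Thus $\Phi$ and its first derivatives are bounded pointwise limits of finite sums of the kind just treated, all in the same variables. Both $\mathsf D$ and $\mathsf V$ converge along this approximation, which proves (6.3).

If $I<\infty$, take $\Phi=\psi\,\mathrm{Id}$ and let $\psi(\varepsilon)\to\ell_0$ in $L^2$. By (2.3), (2.4) and the summability of $\|\Gamma_r\|$, both $\mathsf D(\Phi)$ and $\mathsf V(\Phi)$ tend to $\mathcal J$. So the right side of (6.3) tends to $\kappa_j$.

If $I=\infty$, then for each $\gamma>0$ there is a test function with $\mathbb E\partial_0\psi=1$ and $\mathbb E\psi^2\le\gamma$. The function $f_X^{-1}$ is smooth, so its Fourier coefficients $B_k$ are absolutely summable. They satisfy $\sum_kB_k\Gamma_{r-k}=1\{r=0\}\,\mathrm{Id}$. Take

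$$\Phi(x)=\sum_{|k|\le k_0}B_k\,\psi\big((x_{r-k})_{r\in\mathbb Z}\big).$$

As $k_0\to\infty$,

$$\mathsf D(\Phi)=\sum_r\mathbb E[\partial_r\psi]\sum_{|k|\le k_0}B_k\Gamma_{r-k}\to\mathrm{Id}.$$

Meanwhile $\|\mathsf V(\Phi)\|\le\gamma\,(\sum\|B_k\|)^2\sum\|\Gamma_r\|$. Since $\gamma$ is arbitrary, (6.3) gives $v(e)\to0$ almost surely. □

## 7. Random sums

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $x$ has independent centred entries bounded by one, then for every matrix $A$ and every $y\ge1$,

$$\mathbb P\big(|x^TAx-\mathbb E[x^TAx]|>y\|A\|_F\big)\le2e^{-cy},$$

where $\|A\|_F$ is the Frobenius norm and $c>0$ is absolute.

**Proof of Lemma 3.** All probabilities and expectations are conditional on the errors. Fix $S$ and write $d=d(S)$. By the Cauchy–Schwarz inequality,

$$\langle\chi_k,S\chi_k\rangle\le\sum_l\lambda_l\int_{V_k}\phi_l^2\le d/K. \tag{7.1}$$

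Let $A$ be the positive semidefinite $K\times K$ matrix with entries

$$A_{kk'}=(Kb)^{-1}\tau_k\tau_{k'}\langle\chi_k,S\chi_{k'}\rangle.$$

By (7.1), $\operatorname{tr}A\le CQd/n$. To bound its norm, take a unit vector $x\in\mathbb R^K$ and separate the indices with $\tau_k^2\le M$ from the others. Then

$$\Big\|S^{1/2}\sum_kx_k\tau_k\chi_k\Big\|\le M^{1/2}+\Big(\sum_{\tau_k^2>M}\tau_k^2\langle\chi_k,S\chi_k\rangle\Big)^{1/2}\le2(Hd)^{1/2}.$$

The last step uses $Hd\ge M$, which follows from (4.1) and $d\ge M^2$. Consequently,

$$\|A\|\le CHd/n,\qquad\|A\|_F\le(\|A\|\operatorname{tr}A)^{1/2}\le C\Theta d/n. \tag{7.2}$$

The variables $\zeta_k/\tau_k$ are independent, centred and $O^*(1)$. In these variables, $\langle\xi,Sf_T\rangle$ is a linear form whose coefficient vector has squared length at most $\|A\|\,\|f_T\|^2$. Likewise, $\langle\xi,S\xi\rangle$ is the quadratic form with matrix $A$.

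Apply the Hoeffding and Hanson–Wright inequalities, with a union bound over at most $n^4$ pairs $(S,T)$. With probability $1-O(n^{-3})$, for all pairs,

$$\langle\xi,Sf_T\rangle=O^*\big((Hd/n)^{1/2}\|f_T\|\big), \tag{7.3}$$

$$\langle\xi,S\xi\rangle=\frac1{Kb}\sum_k\mathbb E[\zeta_k^2]\langle\chi_k,S\chi_k\rangle+O^*(\Theta d/n). \tag{7.4}$$

It remains to pass from $\xi$ to $W=\xi+\mathrm{rem}$. By (4.1) and (4.2), $\|\mathrm{rem}\|^2=O^*(Hd/n)$. So (7.3) also holds for $W$. Since $H\le\Theta$, the inequality $2xy\le x^2/\log n+y^2\log n$ gives the first assertion.

By (7.4), $\langle\xi,S\xi\rangle=O^*(Qd/n)$. Hence

$$|\langle W,SW\rangle-\langle\xi,S\xi\rangle|\le2\langle\xi,S\xi\rangle^{1/2}\|\mathrm{rem}\|+\|\mathrm{rem}\|^2=O^*(\Theta d/n).$$

Finally, by Lemma 1 and (7.1), replacing $\mathbb E[\zeta_k^2]$ by $\widehat v_k$ in (7.4) costs $O^*(b^{-1/2}Qd/n)$. This is $O^*(Hd/n)$, because $b^{-1/2}\le1/M$ for large $n$. The second assertion follows. □

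## 8. The information inequality

The last lemma is a van Trees inequality (Gill and Levit, 1995). Its use for Pinsker-type bounds follows Belitser and Levit (1995). We derive it directly from (2.3), so that no regularity of a likelihood is needed.

**Proof of Lemma 4.** Bounded $C^1$ functions with bounded derivatives are dense in $L^2$ of the marginal law of the data. We may therefore assume that $T(X,Y)$ is such a function. Let $\pi_l$ be the prior density of $\theta_l$, and put

$$\Pi=-\frac{\pi_l'(\theta_l)}{\pi_l(\theta_l)},\qquad\Xi=\sum_{i=1}^n(Z_ia)\,\phi_l(t_i)\,\ell_i.$$

Regard $T$ as a function of $(X,\theta,\varepsilon)$. Then

$$\frac{\partial T}{\partial\theta_l}=\sum_i(Z_ia)\,\phi_l(t_i)\,\frac{\partial T}{\partial\varepsilon_i}.$$

Take expectations. On the left, integrate by parts in $\theta_l$. On the right, apply (2.3) conditionally on $(X,\theta)$. The result is $\mathbb E[T\Pi]=\mathbb E[T\Xi]$.

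The variable $\Xi$ is centred and independent of $\theta$, and $\mathbb E[\theta_l\Pi]=1$. Thus $\mathbb E[(\theta_l-T)(\Pi-\Xi)]=1$, and the Cauchy–Schwarz inequality gives

$$\mathbb E(T-\theta_l)^2\ge\{J_l+\mathbb E\Xi^2\}^{-1}.$$

Since the predictors are independent of the errors,

$$\frac1n\mathbb E\Xi^2=\sum_r(a^T\Gamma_ra)\,\mathbb E[\ell_0\ell_r]\,q_r,\qquad q_r=\frac1n\sum_{i:\,1\le i,\,i+r\le n}\phi_l(t_i)\phi_l(t_{i+r}).$$

By (3.4), $\|\phi_l\|_\infty^2\le C/h$ and $\|\phi_l'\|\le C/h$. The error of the midpoint rule therefore satisfies

$$|q_0-1|\le n^{-1}\|(\phi_l^2)'\|_{L^1}\le C/(nh).$$

Also $|q_r|\le q_0$, and the identity $2xy=x^2+y^2-(x-y)^2$ gives

$$|q_r-q_0|\le\frac{|r|}n\|\phi_l\|_\infty^2+\frac{r^2}{n^2}\|\phi_l'\|^2.$$

So $q_r\to1$ for each $r$, uniformly in $l\in\mathcal I$. By dominated convergence, $n^{-1}\mathbb E\Xi^2\to a^T\mathcal Ja=1/\kappa_j$, with the same uniformity. □
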